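# Exactly Optimal Auctioning and Ordering with Long Leadtimes and Free Disposal

Claude

*Autonomous unpublished manuscript*

We study a firm that auctions indivisible units to a random, bounded number of buyers each period and restocks with a leadtime of $L$ periods. Unserved buyers leave, holding cost is linear, stock can be discarded for free, and the objective is average profit. The dynamic program has exponentially many states in $L$. We solve it exactly for long leadtimes, assuming that one period's holding cost is below the expected marginal auction revenue three units beyond the zero-leadtime basestock level. First, in steady state, optimal orders are spread as evenly as integers allow over every stretch covering a fixed fraction of the leadtime. For fixed demand and cost data, the problem therefore reduces without error to a dynamic program of size polynomial in $L$. Second, for all unit costs satisfying the assumption, outside a set of Hausdorff dimension zero, a periodic standing order is exactly optimal beyond a finite leadtime. The accompanying auction uses reserve prices that depend only on the stock on hand and the position in the order cycle. We also show that exceptional costs exist.

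*Subject classifications:* optimal auction; dynamic programming; inventory control; lost sales; leadtime; standing order.

## Introduction

How should a firm that sells by auction replenish its stock? Van Ryzin and Vulcano (2004) answered this question for instantaneous replenishment: use a fixed reserve price and order up to a basestock level. They identified positive leadtimes as an extension worth pursuing.

That extension meets a classical obstacle. Losing bidders leave, so the system has lost sales, and its state must record every outstanding order. With up to $M$ buyers per period there are $(M+1)^L$ such pipelines. Work on long leadtimes has accordingly sought approximations.

We show that indivisible units and free disposal permit exact answers. Our results concern average profit and require a holding cost that is not too large (Assumption 1).

1. For all sufficiently long leadtimes, an optimal policy uses only polynomially many pipelines in steady state. They belong to a list of polynomial size that can be written down in advance (Theorem 1).
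2. For almost every unit cost, beyond a finite leadtime the firm loses nothing by ignoring sales when it orders. It repeats a fixed cycle, such as $14,14,15,14,14,15,\ldots$, and lets the auction absorb demand shocks. Further increases in the leadtime leave optimal profit unchanged (Theorem 2).

The proofs compare two exponentially small quantities. Adapting an order to current stock is worth at most order $\theta^L$, for some $\theta<1$. Uneven deliveries within $n$ periods cost at least order $\eta^n$, for some $\eta>0$. When $n$ is a small enough fraction of $L$, uneven pipelines must therefore be exponentially rare along every cycle of an optimal policy. But there are only polynomially many even pipelines, so an uneven one cannot be that rare on a simple cycle. Hence it never occurs.

### Literature Review

Our model is that of van Ryzin and Vulcano (2004), which builds on Vulcano et al. (2002). Huh and Janakiraman (2008) add fixed ordering costs. Che and Choi (2025) design auctions when goods arrive exogenously and buyers can queue.

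Structural results for lost-sales systems are due to Karlin and Scarf (1958), Morton (1969), and Zipkin (2008). They do not reduce the state space to polynomial size. Chen et al. (2014) give an approximation scheme for fixed leadtimes, and Hu (2026) gives recent constant-factor guarantees.

The closest work concerns orders that ignore the state. Goldberg et al. (2016) prove that constant orders are asymptotically optimal as $L$ grows, and Xin and Goldberg (2016) prove exponential convergence. Chen et al. (2024) obtain asymptotic optimality with pricing, and Bai et al. (2020) obtain it for general delayed controls. For indivisible goods, Bai et al. (2023) prove asymptotic optimality of bracket policies, which are the order sequences in our Theorem 2. These papers bound an optimality gap or show that it vanishes in the limit. To our knowledge, the exact polynomial reduction and exact optimality at a finite leadtime are new. Both use disposal, which the classical lost-sales model excludes.

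We borrow several ideas. The optimality of evenly spaced sequences is due to Hajek (1985); see also Altman et al. (2000). Our quantitative version uses the greedy ordering of Edmonds (1970). The contraction in Lemma 2 is in the spirit of Thompson (1963). Locking onto periodic sequences for almost all parameters is known in statistical mechanics (Bak and Bruinsma 1982) and ergodic optimization (Bousch 2000), where there is no feedback control.

### Overview

Section 1 gives the model and the theorems, which are proved in §2. Section 3 treats fixed prices. Section 4 compares optimal policies with standing orders at arbitrary costs, and §5 concludes. Three proofs are in the appendix.

### Notation

Write $\Delta f(x)=f(x)-f(x-1)$ and $u^+=\max\{u,0\}$. The symbols $\vee,\wedge$ denote termwise maximum and minimum. "Increasing" and "decreasing" are meant weakly. For a sequence $a=(a_1,a_2,\ldots)$, let $\sigma a=(a_2,a_3,\ldots)$.

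A *block* is a run of consecutive terms. An integer sequence is *$n$-balanced* if any two of its blocks of equal length $q\le n$ have totals differing by at most one.

## 1. Auction Preliminaries, Model Formulation, and Main Results

### 1.1. Review of Optimal Auctions

There are $N\le M$ risk-neutral buyers, each wanting one unit. Their private values are i.i.d., independent of the random number $N$, with distribution $F$ and a continuous positive density on $[0,\bar v]$. The virtual value $J(v)=v-(1-F(v))/F'(v)$ is assumed strictly increasing. Thus $J(0)<0$ and $J(\bar v)=\bar v$.

We use the following facts (Myerson 1981; see van Ryzin and Vulcano 2004, §1.1). With voluntary participation, expected equilibrium revenue is at most the expected sum of the winners' virtual values. Suppose an allocation rule is increasing in each buyer's own bid and charges each winner the threshold bid needed to win. Then truthful bidding is dominant and the bound is attained.

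Let $w_1\ge w_2\ge\cdots$ be the numbers $J(v_i)^+$, sorted and followed by zeros, and put
$$R(k)=w_1+\cdots+w_k.$$
This is the largest virtual revenue from removing $k$ units, by sale or disposal. It is concave in $k$.

### 1.2. An Inventory-Pricing Model with a Leadtime

**1.2.1. Model and Assumptions.** A new, independent group of buyers arrives each period and stays for that period only. The firm receives a delivery, runs an auction, and may discard units for free. It pays $h>0$ per unit carried over. It then orders an integer quantity at unit cost $c>0$. An order placed at the end of period $t$ arrives at the start of period $t+L+1$.

Let $\gamma_L$ be the optimal long-run average expected profit over all mechanisms and nonanticipating ordering rules. A firm can always delay its orders, so $\gamma_L$ is decreasing in $L$.

Define
$$z^*(c)=\max\{z\ge1: E(w_z+h-c)^+\ge h\},$$
or zero if the set is empty. This is the largest optimal basestock level when $L=0$, and it is decreasing in $c$. Fix a cost $c_0>0$.

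**Assumption 1.** $E\,w_{z^*(c_0)+3}>h$.

Our theorems apply to all $c\ge c_0$.

**1.2.2. Discussion of the Model.** Assumption 1 ensures that, when deliveries are of reasonable size, one leftover unit is worth keeping. It fails if there are too few buyers, for example one per period.

Charging $h$ on starting stock, as van Ryzin and Vulcano do in their basic model, amounts to adding $h$ to $c$. The last row of their Table 4 has 50 buyers, values uniform on $[0,2]$, $h=0.01$, and, in our convention, $c_0=1.01$. There $z^*=17$ and $Ew_{20}\ge 22/51$, so the assumption holds comfortably.

Van Ryzin and Vulcano use disposal only to simplify notation. Our proofs depend on it, because it keeps optimal stock bounded.

### 1.3. Dynamic Programming Formulation

Let $L\ge1$ and put
$$X=M\lceil \bar v/h\rceil,\qquad \theta=\frac{\bar v}{\bar v+h},\qquad \kappa_n=\frac{X\bar v(\bar v+h)}{h}\,\theta^n .$$
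The state before the auction consists of the stock $x$ and the *pipeline* $a=(a_1,\ldots,a_L)$ of coming deliveries. Ordering $b$ produces the pipeline $a^b=(a_2,\ldots,a_L,b)$. With $y$ denoting leftover stock, the optimality equation is
$$V(x,a)+\gamma_L=E\max_{0\le y\le x,\ 0\le b\le M}\big[R(x-y)-hy-cb+V(y+a_1,a^b)\big].\tag{1}$$
Call a stationary policy *greedy* if it attains the maximum in (1).

**Lemma 1.** *Orders may be restricted to $\{0,\ldots,M\}$ without loss. Equation (1) has a solution with $0\le\Delta V(x,a)\le\bar v$, and $\Delta V(x,a)=0$ for $x>X$. Every greedy policy for this solution is optimal and carries over at most $X$ units.*

We fix this solution, and from now on all deliveries lie in $\{0,\ldots,M\}$. We also need the selling problem when all deliveries are known in advance. Define
$$(\mathcal T_b f)(x)=E\max_{0\le y\le x}\big[R(x-y)-hy+f(y+b)\big].$$

**Lemma 2.** *For each infinite delivery sequence $a$ there is a concave function $U(\cdot\,;a)$ with $U(0;a)=0$ such that the following hold. Put*
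$$\varphi(a)=U(a_1;\sigma a),\qquad r(y;a)=\Delta U(y+a_1;\sigma a)-h.$$

*(i) We have*
$$\mathcal T_{a_1}U(\cdot\,;\sigma a)=U(\cdot\,;a)+\varphi(a).\tag{2}$$
*Moreover, $\Delta U(x;a)$ is the expected $x$th largest of the numbers $w_i$ $(i\ge1)$ and $r(y;a)$ $(y\ge1)$.*

*(ii) We have $Ew_x\le\Delta U(x;a)\le\bar v$. The increment $\Delta U(x;a)$ is decreasing in $a$ and vanishes for $x>X$.*

*(iii) Let each of $f,f'$ have the form $U(\cdot\,;a)$ or $V(\cdot,a)$. If their sequences or pipelines share the first $n$ terms, then $\sup(f-f')-\inf(f-f')\le\kappa_n$.*

In particular,
$$|\varphi(a)-\varphi(a')|\le\kappa_{n-1}\quad\text{if $a,a'$ share their first $n$ terms.}\tag{3}$$
The number $r(y;a)$ is the value of keeping a $y$th leftover unit. It is at most $\bar v-h$.

### 1.4. Statement of Main Theorems

**Theorem 1.** *Under Assumption 1 there are integers $K$ and $L_1$, depending only on the demand distribution, $h$, and $c_0$, with the following property. Let $c\ge c_0$, $L\ge L_1$, and $n=\lceil L/K\rceil$.*

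*(i) In any recurrent class of any greedy policy, any two blocks of $q\le n$ orders have totals differing by at most one, whether they come from the same pipeline or from different ones.*

*(ii) Each such class contains at most $(n+1)^K$ pipelines.*

*(iii) An exactly optimal policy is obtained by solving the dynamic program restricted to $n$-balanced pipelines. This program has at most*
$$(X+M+1)\,[M(n+1)^3]^K$$
*states, which can be listed in time polynomial in $L$.*

By (i), steady-state orders take at most two consecutive values.

For a rational rate $\rho=p/q\in[0,M]$, the *standing-order, reserve-price-auction policy* works as follows. Put $a_t=\lfloor t\rho\rfloor-\lfloor(t-1)\rho\rfloor$ and $r_t(y)=r(y;(a_{t+1},a_{t+2},\ldots))$.

*Step 1. Allocate.* With $x$ units on hand, serve the $i$th highest bidder if $i\le x$ and his virtual value exceeds $r_t(x-i+1)^+$.

*Step 2. Carry over.* Keep a $y$th unsold unit if $r_t(y)>0$. Discard the rest.

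*Step 3. Replenish.* Order $a_{t+L+1}$, regardless of sales.

The thresholds depend on $t$ only through $t \bmod q$, and they do not depend on $L$.

**Theorem 2.** *Under Assumption 1 there are constants $C$ and $\lambda<1$ such that, for every $L\ge L_1$, the costs $c\ge c_0$ at which no standing-order policy is optimal can be covered by $ML^2$ intervals of length $C\lambda^L$.*

*Consequently, for every $c\ge c_0$ outside a set of Hausdorff dimension zero, a single standing-order policy is exactly optimal for all sufficiently large $L$.*

The constants in our proofs are very large for realistic data. The theorems describe the structure of the optimum and do not give practical leadtime thresholds.

## 2. Analysis of the Optimal Policy

### 2.1. Proof of Theorem 1

**Periodic schedules.** A *schedule* is a periodic delivery sequence $(a_t)_{t\in\mathbb Z}$. If it delivers $P$ units every $T$ periods, its *rate* is $\rho=P/T$. Writing $\sigma^ta=(a_{t+1},a_{t+2},\ldots)$, put
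$$\Phi(a)=\sum_{t=1}^T\varphi(\sigma^ta),\qquad \Pi(a)=\Phi(a)/T-c\rho .$$

Since $U$ is bounded, summing (2) over time gives the following identity. *Under any selling rule, average revenue net of holding cost equals $\Phi(a)/T$ minus the rule's average expected shortfall from the maximum in (2).* Thus $\Pi(a)$ is the best profit attainable with schedule $a$, and $\Pi(a)\le\gamma_L$. Steps 1 and 2 attain the maximum in (2).

For real $\rho\in[0,M]$, define
$$a^{\rho,u}_t=\lfloor t\rho+u\rfloor-\lfloor(t-1)\rho+u\rfloor,\qquad \beta(\rho)=\int_0^1\varphi(a^{\rho,u})\,du .$$
If $\rho=p/q$ in lowest terms, a uniform $u$ selects the $q$ shifts of the standing order with equal probability. The standing-order policy therefore earns $\beta(\rho)-c\rho$.

Let $\mathcal F_n$ be the set of fractions in $[0,M]$ with denominator at most $n$.

**Lemma 3.** *The function $\beta$ is within $\kappa_{n-1}$ of a continuous function $\beta_n$ that is affine between consecutive points of $\mathcal F_n$. In particular, $\beta$ is continuous.*

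*Proof.* Define $\beta_n$ like $\beta$, replacing all deliveries after the $n$th by zero. The error bound is (3). For each $\rho$ and almost every $u$, the first $n$ deliveries are locally constant in $\rho$, so $\beta_n$ is continuous.

In the $(\rho,u)$-plane, the lines $t\rho+u\in\mathbb Z$ with $0\le t\le n$ cross only at $\rho\in\mathcal F_n$. Between consecutive such values they bound trapezoids on which the first $n$ deliveries are constant. The length of each trapezoid's section at $\rho$ is affine in $\rho$. ∎

**Cycles of an optimal policy.** Fix a greedy policy and one of its recurrent classes. Form a directed graph $\Gamma$ on the pipelines of this class. Draw an edge $a\to a^b$ if some state $(x,a)$ in the class orders $b$ with positive probability.

This graph is strongly connected. Repeating a closed walk produces a schedule whose blocks of length $L$ are the vertices visited. Put $\varepsilon=2\kappa_{L-1}$.

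**Lemma 4.** *Every closed walk in $\Gamma$ gives a schedule with $\Pi\ge\gamma_L-\varepsilon$.*

*Proof.* Let $\psi(a)=V(0,a)$ and consider an edge $a\to a^b$. Equation (1) at $x=0$ gives
$$\psi(a)+\gamma_L=V(a_1,a^{b_0})-cb_0$$
for some $b_0$. For some leftover $y$, the order $b$ is at least as good as $b_0$. The pipelines $a^b$ and $a^{b_0}$ share $L-1$ terms, so Lemma 2(iii) gives
$$V(a_1,a^b)-cb\ge\psi(a)+\gamma_L-\kappa_{L-1}.$$

Let $\tilde a$ be any infinite sequence beginning with $(a_1,\ldots,a_L,b)$. The same lemma gives $V(a_1,a^b)\le\psi(a^b)+\varphi(\tilde a)+\kappa_L$. Hence
$$\varphi(\tilde a)-cb\ge\gamma_L+\psi(a)-\psi(a^b)-\varepsilon .$$
Sum around the walk. ∎

The bound holds however unlikely the walk is. This is what will let us exclude rare pipelines altogether.

**The cost of uneven deliveries.** Let $z=z^*(c_0)+1$, so that
$$E(w_z+h-c_0)^+<h<Ew_{z+2}.\tag{4}$$
Let $E_i$ be the event that, in a given period, exactly $i$ of the $w_j$ are positive and all of these are at least $\bar v-h/2$. Put
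$$\eta=\min_{0\le i\le z+2}\Pr(E_i),\qquad \delta_n=\tfrac h2\,\eta^{X+n}.$$
By (4), $\Pr(N\ge z+2)>0$. Since $J(0)<0$ and $J(\bar v)=\bar v$, we have $\eta>0$. On $E_i$, an optimal selling rule serves as many of the $i$ buyers as stock allows, because $r\le\bar v-h$.

We now describe a schedule by integer cumulative deliveries $A_t$, with $a_t=A_t-A_{t-1}$ and $A_{t+T}=A_t+P$.

**Lemma 5.** *For schedules $A,A'$ with the same $T$ and $P$,*
$$\Phi(A\vee A')+\Phi(A\wedge A')-\Phi(A)-\Phi(A')\ge0.\tag{5}$$
*Suppose also that all deliveries of $A$ and $A'$ are at most $z+1$. Suppose that $A-A'$ equals $1$ at time $s$, equals $-1$ at time $s'$, and vanishes between them, where $|s-s'|\le n$. Then the left side of (5) is at least $\delta_n$.*

*Proof.* Run optimal selling rules for both schedules on the same demands, starting with no leftover. Let $S_t=A_t-y_t$ and $S'_t=A'_t-y'_t$ be cumulative removals.

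Then $S\vee S'$ and $S\wedge S'$ are feasible, nonanticipating rules for $A\vee A'$ and $A\wedge A'$. Total leftover is unchanged. In each period, the two new removal quantities have the same sum as the old ones and lie between them. Since $R$ is concave, total revenue does not fall. This proves (5).

For the strict bound, assume by symmetry that $s<s'$. Consider the following demands, which have probability at least $\eta^{X+n}$.

- In each of the $X$ periods ending at $s$, event $E_{z+2}$ occurs. Leftovers start at no more than $X$ and fall by at least one per period until they reach zero. Both systems end period $s$ empty.
- In each period $t$ with $s<t<s'$, event $E_{a_t}$ occurs. The first system has $a_t$ units and sells out. The second has $a_t+1$ units and sells $a_t$. It keeps the last unit, because Lemma 2(ii) and (4) give $r(1;\cdot)\ge Ew_{z+2}-h>0$.
- In period $s'$, event $E_{a_{s'}+1}$ occurs. The first system sells its $a_{s'}$ units. The second has $a_{s'}+2$ units, sells $a_{s'}+1$, and keeps one.

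On these demands, $S\vee S'$ equals $A$ at times $s'-1$ and $s'$. So in period $s'$ the rule for $A\vee A'$ removes $a_{s'}$ units and keeps one. Selling that unit instead would improve the objective in (2) by at least
$$(\bar v-h/2)-(\bar v-h)=h/2.$$
The same argument applies in every later cycle. The rule therefore earns at most $\Phi(A\vee A')-\delta_n$ per cycle on average, which gives the strict bound. ∎

Call time $t$ a *defect* of a schedule of rate $\rho$ if
$$A_s<A_t+\lfloor(s-t)\rho\rfloor\quad\text{for some $s$ with }|s-t|\le n .$$
If $q\le n$ and neither $t$ nor $t+q$ is a defect, then $A_{t+q}-A_t\in\{\lfloor q\rho\rfloor,\lceil q\rho\rceil\}$.

**Lemma 6.** *If $P$ and $T$ are coprime, then $\Phi(A)\le T\beta(\rho)$. If also $\rho\le z$ and $T>n$, then*
$$\Phi(A)\le T\beta(\rho)-\delta_n\cdot\#\{\text{defects in }1,\ldots,T\}.$$

*Proof.* Give the pair $(t,j)\in\mathbb Z^2$ the label $jT-tP$. Every integer is a label. Two pairs have the same label exactly when they differ by a multiple of $(T,P)$. Hence $A$ is determined by the set
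$$I=\{jT-tP: j\le A_t\}.$$
Since $A_t-t\rho$ is bounded, $I$ is bounded above and contains all sufficiently negative integers. Maxima and minima of schedules correspond to unions and intersections of these sets, and we apply $\Phi$ to the sets directly.

The half-line $H_k=\{\ldots,k-1,k\}$ corresponds to the schedule $\lfloor(k+tP)/T\rfloor$. Thus $\Phi(H_k)=T\beta(\rho)$ for every $k$. Telescoping gives
$$T\beta(\rho)-\Phi(I)=\sum_{k\in I}D_k,\qquad D_k=\Phi(I\cap H_{k-1})-\Phi(I\cap H_k),$$
with finitely many nonzero terms.

For $k\in I$, apply (5) to $I\cap H_k$ and $H_{k-1}$. Their union is $H_k$ and their intersection is $I\cap H_{k-1}$. So $D_k\ge0$, which proves the first claim.

Now let $t$ be a defect and set $k=A_tT-tP\in I$. Defects that differ modulo $T$ give different labels, so it suffices to prove $D_k\ge\delta_n$.

The schedule of $H_k$ is $B_s=A_t+\lfloor(s-t)\rho\rfloor$. The schedule $B^-$ of $H_{k-1}$ is one lower at times congruent to $t$ modulo $T$, and is otherwise the same. Define
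$$G=(A\wedge B)\vee(B-1).$$
This schedule equals $B-1$ where $A<B$, and equals $B$ elsewhere. Its deliveries are at most $\lceil\rho\rceil+1\le z+1$.

Let $s$ be a time nearest to $t$ with $A_s<B_s$. Then $|s-t|\le n<T$. The difference $G-B^-$ is $1$ at $t$, is $-1$ at $s$, and vanishes between them. Since $G\vee B^-=B$ and $\Phi(B)=\Phi(B^-)$, Lemma 5 gives
$$\Phi(G\wedge B^-)-\Phi(G)\ge\delta_n.$$

Finally, $A\wedge B$ and $G\wedge B^-$ have maximum $G$ and minimum $A\wedge B^-$. By (5),
$$D_k=\Phi(A\wedge B^-)-\Phi(A\wedge B)\ge\Phi(G\wedge B^-)-\Phi(G)\ge\delta_n.\qquad∎$$

Let $\mathbf z=(z,z,\ldots)$ and $\mu=\Delta U(z;\mathbf z)$. Since $r(y;\mathbf z)\le\mu-h$, Lemma 2(i) gives $\mu\le E\max\{w_z,\mu-h\}$. Equivalently, $E(w_z+h-\mu)^+\ge h$. By (4), $\mu<c_0$.

**Lemma 7.** *Every schedule satisfies*
$$\Pi(a)\le\beta(\rho)-c\rho\le\gamma_L.\tag{6}$$
*Suppose $c\ge c_0$, $\varepsilon<c_0-\mu$, and $\Pi(a)\ge\gamma_L-\varepsilon$. Then, for every $\Lambda$, the fraction of the schedule's blocks of length $\Lambda$ that are not $n$-balanced is at most $(\Lambda+1)\varepsilon/\delta_n$.*

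*Proof.* For a large prime $T'$, take the first $T'$ deliveries. If their total is divisible by $T'$, change the last delivery by one, staying in $\{0,\ldots,M\}$. Repeat the result periodically to get a schedule $a'$ with coprime period and total.

As $T'\to\infty$, its rate $\rho'$ tends to $\rho$, and $\Pi(a')\to\Pi(a)$ by (3). Its fraction $\alpha'$ of unbalanced blocks of length $\Lambda$ also tends to that of $a$. Lemmas 3 and 6 give the first inequality in (6). The second holds because standing orders are feasible.

Next we show that $\rho<z$ under the additional hypotheses. If $\rho\ge z$, every term of $a^{\rho,u}$ is at least $z$. Lemma 2(ii) and concavity then give
$$\beta(\rho)\le U(z;\mathbf z)+(\rho-z)\mu,\qquad \beta(z-1)\ge U(z-1;\mathbf z)=U(z;\mathbf z)-\mu .$$
It follows that
$$\Pi(a)\le\beta(z-1)-c(z-1)-(\rho-z+1)(c-\mu)<\gamma_L-\varepsilon,$$
a contradiction.

So the second part of Lemma 6 applies to $a'$ for large $T'$. An unbalanced block $(a'_{t+1},\ldots,a'_{t+\Lambda})$ forces a defect among $t,\ldots,t+\Lambda$. Each defect accounts for at most $\Lambda+1$ blocks. Therefore
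$$\Pi(a')\le\gamma_L-\delta_n\alpha'/(\Lambda+1).$$
Let $T'\to\infty$. ∎

**Completing the proof.** We use two counting facts about sequences on two consecutive integers (Lothaire 2002, Chapter 2).

- The number of $n$-balanced sequences of length $n$ is $1+\sum_{i=1}^n(n+1-i)\,\mathrm{tot}(i)\le(n+1)^3$, where $\mathrm{tot}$ is Euler's function.
- An $n$-balanced sequence has at most $n+1$ distinct blocks of length $n$.

Choose $K$ with $\eta^{1/K}>\theta$ and let $n=\lceil L/K\rceil$. A pipeline is covered by $K$ blocks of length $n$. The number of $n$-balanced pipelines is therefore at most
$$\nu=[M(n+1)^3]^K .$$
This grows polynomially in $L$, while $\varepsilon/\delta_n$ decays exponentially. Choose $L_1$ so that, for all $L\ge L_1$,
$$\varepsilon<c_0-\mu,\qquad (L+2)(\nu+1)^2\,\varepsilon<\delta_n.\tag{7}$$

Suppose some vertex of $\Gamma$ is not $n$-balanced. By strong connectivity it lies on a simple cycle. That cycle has at most $\nu$ balanced vertices, so at least a fraction $1/(\nu+1)$ of its vertices are unbalanced. Lemmas 4 and 7, with $\Lambda=L$, bound this fraction by $(L+1)\varepsilon/\delta_n$. This contradicts (7). Hence all vertices are $n$-balanced, and there are at most $\nu$ of them.

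There is thus a closed walk $\mathcal W$ of length $\ell\le\nu^2$ that visits every vertex. If its schedule were not $n$-balanced, every block of length $\ell+n$ would be unbalanced. Lemmas 4 and 7 would give $1\le(\ell+n+1)\varepsilon/\delta_n$, again contradicting (7). This proves (i). The second counting fact gives (ii).

For (iii), list the $n$-balanced pipelines by extending sequences one term at a time. At most $\nu$ sequences survive at each length. Repeatedly delete pipelines that have no successor in the list. Restrict leftovers to at most $X$, and restrict orders to those that keep the pipeline in the list.

Every policy for this restricted program is feasible in the original one. The restricted program also contains a recurrent class of a greedy policy, together with its decisions. Its best average profit over starting states is therefore $\gamma_L$. The firm can reach a best starting state in finitely many periods by accumulating stock, ordering the required pipeline, and discarding any surplus. This does not affect average profit. ∎

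### 2.2. Proof of Theorem 2

Let $\rho$ be the rate of the walk $\mathcal W$.

*Case 1: $\rho=p/q\in\mathcal F_n$.* The totals of the walk's blocks of length $q$ average $p$ and differ by at most one. So they all equal $p$. Since $\mathcal W$ visits every pipeline in the class, any $q$ consecutive orders placed within the class total $p$.

The orders thus have period $q$ and are determined by the initial pipeline, whatever the demand. By (6), $\gamma_L\le\beta(\rho)-c\rho$. The standing-order policy of rate $\rho$ is optimal.

*Case 2: $\rho$ lies strictly between consecutive points $\rho_-<\rho_+$ of $\mathcal F_n$.* The denominator of $\rho$ is at most $\nu^2$, so $|\rho_\pm-\rho|\ge1/(n\nu^2)$. Lemma 4 and (6) give
$$\beta(\rho_\pm)-c\rho_\pm\le\gamma_L\le\beta(\rho)-c\rho+\varepsilon .$$
Let $s$ be the slope of $\beta_n$ on $[\rho_-,\rho_+]$, which does not depend on $c$. By Lemma 3,
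$$(s-c)(\rho_\pm-\rho)\le\varepsilon+2\kappa_{n-1}\le4\kappa_{n-1}.$$
Using both signs, we obtain $|c-s|\le4n\nu^2\kappa_{n-1}$.

There are at most $Mn^2$ such slopes. For any fixed $\lambda\in(\theta^{1/K},1)$ we have $8n\nu^2\kappa_{n-1}\le C\lambda^L$ for some $C$. This proves the covering statement.

A standing-order policy that is optimal at one leadtime remains optimal at all longer ones, because its profit is unchanged and $\gamma_L$ is decreasing. The remaining costs lie in the cover for every $L\ge L_1$. For every $d>0$ we have $ML^2(C\lambda^L)^d\to0$, so these costs form a set of Hausdorff dimension zero. ∎

### 2.3. Analysis of the Optimal Auction Mechanism

In state $(x,a)$, let
$$g(k)=\max_{y\le x-k,\ b}\big[-hy-cb+V(y+a_1,a^b)\big].$$
Choose a smallest set of winners that maximizes the sum of their virtual values plus $g$ of their number. This attains the maximum in (1).

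A winner who raises his bid improves every set containing him by the same amount, so he still wins. By §1.1, threshold payments implement the allocation in dominant strategies and collect its expected virtual revenue.

For a standing-order policy, the reserve prices are
$$\hat v_i=J^{-1}\big(r_t(x-i+1)^+\big),$$
which increase with $i$. If $k$ units are awarded, each winner pays the larger of $\hat v_k$ and the highest losing bid. This is the modified second-price auction of van Ryzin and Vulcano (2004, §2.2.1), with periodic thresholds.

## 3. An Extension to Fixed Prices

Sections 2.1 and 2.2 use only Assumption 1, the condition $\eta>0$, and the fact that the $w$'s are i.i.d. decreasing sequences in $[0,\bar v]$ with at most $M$ positive terms. Both theorems therefore hold for any revenue model with these properties.

For example, take a fixed price $\bar v$ and integer demand $D\le M$, so that $w_i=\bar v$ for $i\le D$ and $w_i=0$ otherwise. Then $E_i=\{D=i\}$.

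Set $\bar v=\pi+d$ and $c=d$. Orders equal sales plus disposals, up to the change in stock. The model is thus the classical lost-sales problem with shortage penalty $\pi$, holding cost $h$, and an added option to scrap units at cost $d$.

For $d\ge h$, the level $z^*$ is the newsvendor quantity $\max\{z:(\pi+h)\Pr(D\ge z)\ge h\}$. The hypotheses hold if
$$\Pr(D=i)>0\ \ (0\le i\le z^*+3),\qquad (\pi+d)\Pr(D\ge z^*+3)>h .$$
Under the support condition, every sufficiently large finite scrapping cost gives an exact reduction of polynomial size. Theorem 2 applies as $c$ varies with $\bar v$ fixed.

## 4. Comparisons to a Standing-Order Policy

Lemmas 1–4 and inequality (6) do not use Assumption 1. Applying Lemma 4 and (6) to any cycle of $\Gamma$ gives a bound that holds at every cost.

**Proposition 1.** *For every $c>0$ and $L\ge1$, some standing-order policy earns at least $\gamma_L-2\kappa_{L-1}$.*

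The decay factor $\theta=\bar v/(\bar v+h)$ depends on demand only through $\bar v$. The gap need not ever reach zero, however.

**Proposition 2.** *Suppose $Ew_2>h$. There is a cost $c^*\ge\beta(2)-\beta(1)$ at which no periodic schedule is optimal for any $L\ge1$.*

In the example of §1.2.2,
$$c^*\ge E(w_1+w_2)-\bar v>1.7>c_0.$$
So the exceptional set in Theorem 2 cannot be removed. At $c^*$, an occasional extra unit just breaks even when ordered without regard to stock. Ordering it only when the shelf is empty is strictly profitable.

## 5. Conclusions

With indivisible units, free disposal, and Assumption 1, the average-profit problem has a simple exact solution at long leadtimes. Optimal orders are nearly constant, and for almost every unit cost they are periodic. The responses to demand are the reverse of those at zero leadtime. There, reserve prices stay fixed and orders follow sales. Here, orders stay fixed and reserve prices follow stock.

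We have not treated discounting, removed Assumption 1, or found sharp leadtime thresholds. Systems that hold several auctions between deliveries also remain open.

## Appendix

**Proof of Lemma 1.** Take any policy with cumulative deliveries $A_t$, and replace them by $A'_t=\min\{A_t,A'_{t-1}+M\}$. Make the same sales, and carry over the smaller of the original leftover and the stock that remains.

By induction, $y'_t+A_t-A'_t\ge y_t$. In each period, either $A'_t=A_t$ and the new stock is at least the old, or $M$ units have just arrived. So the sales are feasible, and no cumulative cost increases.

Let $V_\alpha$ be the optimal value under discount factor $\alpha<1$. An additional unit on hand or on order adds between $0$ and $\bar v$: it can be discarded, and a system without it can imitate while missing at most one sale. Also, $(1-\alpha)V_\alpha(0,0)\in[0,M\bar v]$.

Along a suitable sequence $\alpha\uparrow1$, the differences $V_\alpha-V_\alpha(0,0)$ therefore converge pointwise to some $V$, and $(1-\alpha)V_\alpha(0,0)$ converges to some $\gamma$. Bounded convergence gives (1) with $\gamma$ in place of $\gamma_L$, and $0\le\Delta V\le\bar v$.

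We claim that $\Delta V(x,a)\le(\bar v-jh)^+$ whenever $x>jM$. This holds for $j=0$. For $j\ge1$, take a maximizer $(y,b)$ at stock $x$.

- If $x-y>M$, using $(y,b)$ at stock $x-1$ loses nothing.
- Otherwise $y>(j-1)M$, and using $(y-1,b)$ loses $\Delta V(y+a_1,a^b)-h\le(\bar v-jh)^+$.

This proves the claim, so $\Delta V=0$ beyond $X$. Hence $V$ is bounded, and keeping more than $X$ units is strictly inferior. Summing (1) over time shows that no policy earns more than $\gamma$ and that greedy policies earn $\gamma$. Section 2.3 implements a greedy policy, so $\gamma=\gamma_L$. ∎

**Proof of Lemma 2.** Write $f\preceq f'$ if $f'-f$ is increasing.

*Step 1: $\mathcal T_b$ preserves $\preceq$.* Fix $w$. Let $Q(x)$ and $Q'(x)$ be the maxima defining $\mathcal T_bf$ and $\mathcal T_bf'$. We need
$$Q(x)+Q'(x+1)\ge Q(x+1)+Q'(x).$$
Let $y$ attain $Q(x+1)$ and let $y'$ attain $Q'(x)$. If $y\le y'$, use $y$ in $Q(x)$ and $y'$ in $Q'(x+1)$, and apply concavity of $R$. If $y>y'$, use $y'$ in $Q(x)$ and $y$ in $Q'(x+1)$, and apply $f\preceq f'$.

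*Step 2: increments.* Suppose $f$ is concave with increments in $[0,\bar v]$. The maximization selects the $x$ largest of the numbers $w_i$ and $\Delta f(y+b)-h$. So $\Delta\mathcal T_bf(x)$ is the expected $x$th largest of them. Hence $\mathcal T_bf$ is concave, and $Ew_x\le\Delta\mathcal T_bf(x)\le\bar v$. These increments are decreasing in $b$.

*Step 3: contraction.* Let $f_n^-$ and $f_n^+$ be the results of applying $\mathcal T_{a_1}\cdots\mathcal T_{a_n}$ to the functions $0$ and $\bar vx$. By Steps 1 and 2,
$$f_n^-\preceq f_{n+1}^-\preceq f_{n+1}^+\preceq f_n^+ .$$
Put $u^\pm=\bar v-\Delta f_n^\pm$ and $e_n=(\bar v/h)\theta^n$. We show that
$$h+u^-\le(1+e_n)(h+u^+)$$
for all $(a_1,\ldots,a_n)$. For $n=0$ this is an equality.

Prepend one delivery. By Step 2, the new values $\tilde u^\pm(x)$ are the expected $x$th smallest of the nonnegative numbers $\bar v-w_i$ and $h+u^\pm(y+b)$. Thus $\tilde u^-\le(1+e_n)\tilde u^+$. Since $\tilde u^+\le\bar v$,
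$$\tilde u^--\tilde u^+\le e_n\tilde u^+\le e_n\theta\,(h+\tilde u^+).$$
This completes the induction, and it gives
$$0\le\Delta f_n^+-\Delta f_n^-\le e_n(\bar v+h)=\kappa_n/X.\tag{8}$$

*Step 4: conclusion.* Define $\Delta U(\cdot\,;a)$ as the common limit of $\Delta f_n^\pm$, with $U(0;a)=0$. Passing to the limit gives (i), together with the bounds and monotonicity in (ii). The induction on $j$ in the proof of Lemma 1, applied to (2), shows that $\Delta U=0$ beyond $X$.

By construction, $f_n^-\preceq U(\cdot\,;a)\preceq f_n^+$. The same bounds hold for $V(\cdot,a)$ when $n\le L$, by induction on $n$. Indeed, each $V(\cdot,a^b)-cb$ lies between the bounds for $(a_2,\ldots,a_n)$. So does their pointwise maximum, because a maximum of increasing functions is increasing, and likewise for decreasing functions. Now apply $\mathcal T_{a_1}$ and use (1).

The functions in (iii) therefore have increments that differ by at most the bound in (8) and vanish beyond $X$. Summing proves (iii). ∎

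**Proof of Proposition 2.** First, $\beta$ is concave. Concatenate long stretches of two standing orders and repeat the result. By (3), its value $\Phi/T$ approaches the weighted average of the two values of $\beta$. Concavity follows from (6) and continuity.

Let $\mathbf 1=(1,1,\ldots)$, and let $e^j$ be $\mathbf 1$ with a $2$ in position $j$. Put $d_j=\varphi(e^j)-\varphi(\mathbf 1)$. By (3), the sum $c^*=\sum_{j\ge1}d_j$ converges absolutely, and
$$n[\beta(1+1/n)-\beta(1)]=\sum_{j\le n}d_j+O(n\kappa_{n-1}).$$
So $c^*$ is the right derivative of $\beta$ at $1$. By concavity, $c^*\ge\beta(2)-\beta(1)$. By concavity and (6), no schedule earns more than $\beta(1)-c^*$ at cost $c^*$.

The hypothesis $Ew_2>h$ gives $h<\bar v$ and $\Pr(E_i)>0$ for $i=0,1,2$. It also gives $c^*>0$. Indeed, at rate one the firm either pays for holding stock or misses profitable second buyers, so $\beta(1)<E\sum_iw_i=\beta(M)$.

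Next we show that $d_j<0$ for $j\ge2$. We use Lemma 2(i) repeatedly. Each comparison holds weakly for every demand by Lemma 2(ii), so it suffices to find an event on which it is strict. Note that $r(1;\mathbf 1)\ge Ew_2-h>0$.

On $E_2$, the second largest number in Lemma 2(i) exceeds the third. Thus $\Delta U(3;\mathbf 1)<\Delta U(2;\mathbf 1)$, that is, $r(1;e^1)<r(1;\mathbf 1)$.

Now suppose $r(1;e^j)<r(1;\mathbf 1)$. On $E_1$, the second largest number is $r(1;\cdot)^+$, which gives $r(1;e^{j+1})<r(1;\mathbf 1)$. On $E_0$, the largest number is $r(1;\cdot)^+$, which gives $d_{j+1}<0$. The claim follows by induction.

Consider the following policy. Order two units if the period ends with no stock and the pipeline consists of ones. Otherwise order one unit. Sell optimally for the sequence $a$ consisting of the pipeline followed by ones. Define
$$\Psi(x,a)=U(x;a)+\sum_{i\ge0}\big[\varphi(\sigma^ia)-\varphi(\mathbf 1)\big].$$
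This is bounded on the states visited, and (2) gives $\mathcal T_{a_1}\Psi(\cdot,\sigma a)=\Psi(\cdot,a)+\beta(1)$.

A double order changes the next state from $(1,\mathbf 1)$ to $(1,e^L)$. Net of its extra cost, it gains
$$\Psi(1,e^L)-\Psi(1,\mathbf 1)-c^*=-\sum_{j>L+1}d_j>0 .$$
Double orders occur with positive frequency, because under unit deliveries $X$ consecutive occurrences of $E_2$ empty the shelf. The policy therefore earns strictly more than $\beta(1)-c^*$. ∎
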